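# A SHORT PROOF FOR CONSISTENT DYNAMIC NON-MONOTONE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent dynamic algorithm keeps a good solution under insertions and deletions while editing only a few of its elements per update. A recent theorem provides such an algorithm for non-monotone submodular maximization under a cardinality constraint $k$. It has ratio $\frac{1}{3+2\sqrt2}-\epsilon$, consistency $\mathcal O(\log k/\epsilon^2)$, and expected amortized query complexity $\mathcal O(k^2\log^4\frac k\epsilon+\frac{k}{\epsilon^2}\log^2\frac k\epsilon)$. We give a short, self-contained proof of these guarantees through a simpler algorithm, COUNTERSAMPLE. It reruns a single sampling routine at times dictated by binary counters, and its output moves toward the current result at bounded speed. The same proof lowers the amortized query complexity to $\mathcal O(\frac k\epsilon\log^2\frac k\epsilon)$ on every execution.

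## 1 INTRODUCTION

Submodular functions describe the value of a selection, such as a summary or a list of recommendations, when items have diminishing returns. If the available items change over time, the selection should remain valuable, be cheap to update, and look almost the same from one moment to the next. The last requirement is called *consistency* (Dütting et al., 2024).

Dütting et al. (2026) achieved consistency under both insertions and deletions for monotone objectives. Anonymous (2026, Theorem 3.1) then handled non-monotone objectives, with a query cost that does not grow with the number of active elements. Their algorithm, CONSISTENTSAMPLE, is the closest work to ours and gives the only earlier proof of that theorem known to us.

Two mechanisms account for most of that proof. The first is a log of random trials, part of which is discarded when an update invalidates a trial. The survival of a trial depends on its outcome, so the analysis must determine the distribution of the surviving trials. The second is a nested schedule of disjoint time windows in which the output is replaced. This raises two questions:

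> ***Q1.*** *Can the query bound be met if all recomputation times are independent of the sampled elements?*
>
> ***Q2.*** *Can consistency be obtained without scheduling replacement windows?*

**Our Contributions.** We show that both mechanisms can be removed.

- We prove all guarantees of Theorem 3.1 of Anonymous (2026), in the same model and for the same parameters, using a different algorithm. The proof has no marginal buckets, trial log, invalidation tests, conditioning on survival, replacement windows, or separate case for small $k$. It invokes no external result.
- We improve the amortized query bound to $\mathcal O(\frac k\epsilon\log^2\frac k\epsilon)$, and this bound holds for every outcome of the random choices.

We do not treat the separate result of that paper for monotone objectives.

**Challenges and Techniques.** Our starting point is the hierarchy of Dütting et al. (2026), which Anonymous (2026) also uses. Level $i$ is recomputed about every $2^i$ updates, and the inverse-marginal sampling of Zhang et al. (2022) protects it from deletions in the meantime. Both papers stop the hierarchy at $2^i\approx k$. From Anonymous (2026) we also take the use of a singleton quantile to select a scale, and the combination of the hierarchy with the randomized exchange rule of Feldman et al. (2018). That rule and its analysis are the source of the constant $3+2\sqrt2$.

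Our first observation is that the hierarchy can have unboundedly many levels at no extra query cost. A level makes queries only when it accepts an element, and all levels *together* hold only $\mathcal O(k\log\frac k\epsilon)$ accepted elements. No second data structure is therefore needed for large active sets.

Our second observation is that the output can simply follow the solution of the hierarchy. That solution moves by $\mathcal O(\log k/\epsilon)$ elements per update on average. An output that moves $1/\epsilon$ times faster is behind for at most an $\epsilon$ fraction of the time, just as a lightly loaded queue is usually empty. A random shift of the clock, as in Dütting et al. (2026), turns this fraction into a probability.

### 1.1 Additional Related Work

**Dynamic submodular maximization.** Lattanzi et al. (2020) and Dütting et al. (2023) use levels of geometrically varying size. Like the latter, we measure marginals against all previously accepted elements. Parallel copies indexed by singleton value are standard in this literature, and Banihashem et al. (2024) obtain query bounds independent of the active-set size for monotone objectives. These algorithms rebuild in response to deletions of sampled elements and are not consistent. Rebuilding by a binary counter goes back to Bentley & Saxe (1980).

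**Consistent submodular maximization.** With insertions only, Aggarwal (2026) shows that $1/4$ is the optimal limiting ratio for non-monotone objectives under constant consistency. Gradual movement toward a solution computed in the background appears in the consistent algorithms above and in other problems, such as set cover (Solomon & Uzrad, 2025). We analyze it with a capped form of the queue recursion of Lindley (1952).

### 1.2 Preliminaries

The function $f:2^V\to\mathbb R_{\ge0}$ on a finite set $V$ has $f(\emptyset)=0$ and is given by a value oracle. It is submodular: the marginal $f(u\mid A)=f(A\cup\{u\})-f(A)$ of an element $u\notin A$ does not increase as $A$ grows.

Update $t$ inserts or deletes one element $v_t$ and leaves the active set $X_t$, where $X_0=\emptyset$. As in Anonymous (2026), the updates are fixed in advance and no element is inserted twice. We write $\mathrm{OPT}_t=\max\{f(O):O\subseteq X_t,\ |O|\le k\}$. An algorithm with outputs $S_0=\emptyset,S_1,\dots$ is $C$-*consistent* if $|S_t\triangle S_{t-1}|\le C$ always holds.

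Fix $\epsilon\in(0,1/4)$ and put
$$\beta=1+\sqrt2,\qquad q=\frac1{1+\beta},\qquad \rho=\frac1{3+2\sqrt2},\qquad L=\lceil\log_2k\rceil,\qquad K=2^L,\qquad d_i=2(2^i-1).$$
For an integer $x\ge1$, let $\nu(x)$ be the largest $i$ such that $2^i$ divides $x$, and let $h(x)=\min\{L,\nu(x)\}$. In asymptotic bounds, $\log k$ means $\max\{1,\log_2k\}$.

## 2 ALGORITHM DESIGN

COUNTERSAMPLE uses one data structure, which we call a *tower*. Section 2.1 describes how towers are used, and Section 2.2 defines them.

### 2.1 Overall Algorithm

For each scale $\gamma=2^z$ with $z\in\mathbb Z$, a *band tower* $\mathcal T_\gamma$ receives the updates of the elements $u$ with $\epsilon\gamma/k<f(\{u\})\le\gamma$. It starts empty and counts only its own updates. We let $\mathcal T_0$ be a tower of scale $0$ that stays empty.

The output comes from a *working tower* $\mathcal W$. Every $K$ updates, $\mathcal W$ is *reset* to a copy of one band tower and is given the active elements above that band. There are fewer than $K$ such elements. Between resets, $\mathcal W$ receives every update.

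**Algorithm 1** COUNTERSAMPLE$(f,k,\epsilon)$

Set $C\leftarrow\lceil41(L+1)/\epsilon^2\rceil$, $S\leftarrow\emptyset$, and $\mathcal W\leftarrow$ a copy of $\mathcal T_0$. Draw $\xi$ uniformly from $\{0,\dots,K-1\}$. At update $t$:

1. For each band tower $\mathcal T_\gamma$ whose band contains $v_t$, apply the update. If it is the $j$-th update of that tower, call REBUILD$(\mathcal T_\gamma,\nu(j))$.
2. If $K$ does not divide $t+\xi$, apply the update to $\mathcal W$. Otherwise reset $\mathcal W$:
   - let $\Delta$ be the $K$-th largest singleton value in $X_t$, or $0$ if $|X_t|<K$;
   - let $\gamma=2^{\lceil\log_2\Delta\rceil}$, or $0$ if $\Delta=0$;
   - replace $\mathcal W$ by a copy of $\mathcal T_\gamma$, and insert into it every $u\in X_t$ with $f(\{u\})>\gamma$.
3. Call REBUILD$(\mathcal W,h(t+\xi))$. The *target* is $Y_t=\mathrm{top}(A_0)\cap X_t$, where $A_0$ is the level-$0$ list of $\mathcal W$.
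4. Set $S\leftarrow S\cap X_t$. Then repeat $C$ times, stopping early if $S=Y_t$: remove an element of $S\setminus Y_t$ if there is one, and otherwise add an element of $Y_t\setminus S$. Output $S_t=S$.

### 2.2 Multiscale Sampling

**Lists.** Accepted elements are kept in an ordered list $A$. The *weight* $w(u)$ of $u\in A$ is its marginal with respect to the elements preceding it, and $W(B)=\sum_{u\in B}w(u)$. Let $\mathrm{top}(A)$ consist of the $k$ heaviest elements of $A$, with ties favoring earlier ones, and let $\mu(A)$ be the $k$-th largest weight. If $|A|<k$, set $\mathrm{top}(A)=A$ and $\mu(A)=0$. The threshold at scale $\gamma$ is
$$\theta(A)=\epsilon\gamma/k+\beta\mu(A).$$
The following routine extends a list using candidates from a pool $P$. Each call uses fresh randomness.

**Algorithm 2** SAMPLE$(A,P,i)$

1. Discard from $P$ every $u$ with $f(u\mid A)\le\theta(A)$.
2. If $|P|\le d_i/\epsilon$, return $(A,P)$.
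3. Draw $u\in P$ with probability proportional to $1/f(u\mid A)$, and remove it from $P$.
4. With probability $q$, *accept* $u$ by appending it to $A$; otherwise *reject* it. Go to step 1.

All weights are positive, so $\theta(A)$ never decreases as $A$ grows. Since $d_0=0$, a level-$0$ call empties its pool.

**Towers.** A tower has a scale $\gamma$ and a pair $(A_i,P_i)$ for each level $i\ge0$, all initially empty. Applying an insertion adds the element to every pool $P_i$. Applying a deletion removes it from every pool that contains it. Neither operation changes a list, so lists may contain inactive elements. REBUILD$(\mathcal T,h)$ performs
$$(A_i,P_i)\leftarrow\text{SAMPLE}(A_{i+1},P_{i+1},i)\qquad\text{for }i=h,h-1,\dots,0,$$
where each call works on copies of its arguments. Levels that have never been rebuilt are identical and are stored once. A band tower is created when first needed.

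## 3 THEORETICAL ANALYSIS

We outline the three parts of the analysis here. Appendices A and B contain the complete proof.

**Approximation Ratio.** Once $\xi$ is fixed, the target $Y_t$ is produced by a predetermined sequence of SAMPLE calls. The usual analysis of the exchange rule therefore applies directly and gives $\mathbb E[W(\mathrm{top}(A_0))]\ge(1-2\sqrt2\epsilon)\rho\,\mathrm{OPT}_t$ (Lemma B.1). Removing inactive elements costs a factor $1-2\epsilon$ (Lemma B.2).

**Consistency.** Step 4 of Algorithm 1 changes at most $C+1$ elements. What needs proof is that this speed suffices: $S_t=Y_t$ for all but an $\epsilon$ fraction of the shifts $\xi$ (Lemma B.3).

**Query Complexity.** Level $i$ is rebuilt once per $2^i$ updates of its tower, and each acceptance there costs $\mathcal O(2^i/\epsilon)$ queries. Each element of the current list thus accounts for $\mathcal O(1/\epsilon)$ queries per update. Lists have length $\mathcal O(k\log\frac k\epsilon)$, and an update reaches $\mathcal O(\log\frac k\epsilon)$ towers (Lemma B.4). Together, these bounds give the theorem.

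**Theorem 3.1.** *Let $\epsilon\in(0,1/4)$. After every update, COUNTERSAMPLE outputs a set $S_t\subseteq X_t$ with $|S_t|\le k$ and*
$$\mathbb E[f(S_t)]\ge\Big(\frac1{3+2\sqrt2}-\epsilon\Big)\mathrm{OPT}_t.$$
*On every execution, it is $\mathcal O(\log k/\epsilon^2)$-consistent and, for every $T$, makes $\mathcal O(T\cdot\frac k\epsilon\log^2\frac k\epsilon)$ queries during the first $T$ updates.*

In particular, its expected amortized query complexity is $\mathcal O(k^2\log^4\frac k\epsilon+\frac k{\epsilon^2}\log^2\frac k\epsilon)$, the bound of Anonymous (2026). As in that paper, the cost counts oracle queries only.

## 4 CONCLUSION

One sampling routine, rerun by binary counters and followed at bounded speed, suffices for consistent fully dynamic non-monotone submodular maximization. Fixing the recomputation times in advance shortens the proof and reduces the dependence of the query bound on $k$ from quadratic to nearly linear. Our argument does not decide whether the factor $\log k$ in the consistency bound is necessary.

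# APPENDIX

## A SUPPORTING ANALYSIS

### A.1 Lists

We first collect the deterministic properties of the acceptance rule.

**Lemma A.1.** *Every list $A$ built by the algorithm satisfies:*

*(i) $f(A)=W(A)$, and $f(B)\ge W(B)$ for all $B\subseteq A$;*

*(ii) $W(A)\le\frac{\beta}{\beta-1}W(\mathrm{top}(A))$;*

*(iii) $W(O\cap A)+\mu(A)\,|O\setminus A|\le W(\mathrm{top}(A))$ whenever $|O|\le k$;*

*(iv) $|A|\le\kappa:=k\lceil\log_2(k/\epsilon)\rceil+2K$.*

*Proof.* (i) Add the elements of $B$ in list order. By submodularity each contributes at least its weight, with equality when $B=A$.

(ii) Appending an element of weight $w>\beta\mu(A)$ raises $W(A)$ by $w$. It raises $W(\mathrm{top}(A))$ by $w-\mu(A)\ge(1-1/\beta)w$.

(iii) This is immediate if $|A|<k$. Otherwise $\mathrm{top}(A)\setminus O$ has at least $k-|O\cap A|\ge|O\setminus A|$ elements, each of weight at least $\mu(A)$. Adding $|O\setminus A|$ of them to $O\cap A$ gives a subset of $A$ of size at most $k$, whose weight is at most $W(\mathrm{top}(A))$.

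(iv) If the threshold is $\theta$, the next $k$ accepted weights all exceed $\theta$, after which the threshold is at least $\beta\theta\ge2\theta$. The threshold starts at $\epsilon\gamma/k$, so it is at least $\gamma$ after $k\lceil\log_2(k/\epsilon)\rceil$ acceptances. Every element accepted later has singleton value above $\gamma$. A band tower receives no such element. The working tower receives fewer than $K$ at a reset and fewer than $K$ before the next one. □

### A.2 Towers

After any update, define the *chain* of a tower to be the most recent SAMPLE call of each level rebuilt so far, ordered from the highest level down to level $0$. A copy inherits the calls of the original.

A rebuild of level $i+1$ is always followed at once by a rebuild of level $i$. Hence the first call of the chain starts from the empty list and all active elements that the tower has received. Every later call starts from the output of the preceding one, with the intervening insertions and deletions applied to the pool. This has three consequences:

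- $A_{i+1}$ is a prefix of $A_i$, and $A_0$ consists exactly of the elements accepted along the chain.
- An element enters the pool of the chain at most once, so it is drawn at most once along the chain.
- Which calls form the chain, and at which scale, is determined by the input and $\xi$. It does not depend on any draw or coin.

The next lemma records what the counters guarantee.

**Lemma A.2.** *(i) Every level-$i$ call starts with at most $5\cdot2^i/\epsilon$ candidates.*

*(ii) In the chain of $\mathcal W$ after update $t$, at most $d_i$ candidates of the level-$i$ call lie outside $X_t$.*

*Proof.* (i) The call starts from $P_{i+1}$. This pool had at most $d_{i+1}/\epsilon<4\cdot2^i/\epsilon$ elements when it was last rebuilt or initialized, and it has received fewer than $2^{i+1}$ stream updates since. For the level-$L$ call of $\mathcal W$, it has also received fewer than $2^L$ elements at the reset. The total is at most $4\cdot2^i/\epsilon+3\cdot2^i\le5\cdot2^i/\epsilon$.

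(ii) All candidates are active when the call is made. If $i\le L$, at most $2^i-1$ updates have occurred since. If $i>L$, the call was made by a band tower, so its candidates lie in that band. At most $2^i-1$ updates of the band occurred between the call and the last reset, and at most $K-1\le2^i-1$ updates occurred afterwards. □

### A.3 Random Subsets

Non-monotonicity is handled by a lemma of Buchbinder et al. (2014), whose short proof we recall.

**Lemma A.3.** *If a random set $A$ contains each element with probability at most $q$, then $\mathbb E[f(A\cup O)]\ge(1-q)f(O)$ for every fixed set $O$.*

*Proof.* List $V\setminus O$ as $u_1,\dots,u_N$ so that $p_j=\Pr[u_j\in A]$ is nonincreasing. Put $p_{N+1}=0$ and $O_j=O\cup\{u_1,\dots,u_j\}$. Submodularity gives $f(A\cup O)\ge f(O)+\sum_{j:u_j\in A}f(u_j\mid O_{j-1})$. The expectation of the right side is
$$(1-p_1)f(O)+\sum_{j=1}^N(p_j-p_{j+1})f(O_j)\ge(1-q)f(O).\qquad\square$$

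## B PROOFS FOR SECTION 3

### B.1 Approximation Ratio

Fix $t$ and $\xi$. Expectations in this subsection are over the draws and coins. Let $\gamma$ be the scale of $\mathcal W$ after update $t$, and let $A=A_0$ be its list. Let $R$ be the set of elements drawn and rejected along its chain. For $u\in R$, let $w(u)$ be its marginal at the time it was drawn.

We first bound the weight of the list's $k$ heaviest elements, whether or not they are still active.

**Lemma B.1.** $\mathbb E[W(\mathrm{top}(A))]\ge(1-2\sqrt2\epsilon)\,\rho\,\mathrm{OPT}_t$.

*Proof.* If $\gamma>0$, then at least $K$ elements active at the last reset had singleton value above $\gamma/2$. Fewer than $K$ updates have occurred since, so one of them is still active. Thus $\gamma\le2\,\mathrm{OPT}_t$ in all cases.

Let $O\subseteq X_t$ be a fixed optimal solution, and consider $u\in O\setminus(A\cup R)$. If $u$ never entered $\mathcal W$, then $f(\{u\})\le\epsilon\gamma/k$. Otherwise $u$ was discarded along the chain, because it is active, was not drawn, and the last pool is empty. Marginals only fall and thresholds only rise, so $f(u\mid A)\le\theta(A)$ in both cases. Submodularity and Lemma A.1(i) now give
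$$f(A\cup O)\le W(A)+W(O\cap R)+\beta\mu(A)\,|O\setminus A|+\epsilon\gamma.\tag{1}$$

Whether an element is drawn along the chain, and its weight if so, are determined before its coin is tossed. Hence $\Pr[u\in A]\le q$ for every $u$, and
$$\mathbb E[W(O\cap R)]=\tfrac{1-q}{q}\,\mathbb E[W(O\cap A)]=\beta\,\mathbb E[W(O\cap A)].$$
Take expectations in (1) and substitute this identity. Applying Lemma A.3 on the left and Lemma A.1(ii)–(iii) on the right yields
$$(1-q)\,\mathrm{OPT}_t\le\Big(\frac{\beta}{\beta-1}+\beta\Big)\mathbb E[W(\mathrm{top}(A))]+2\epsilon\,\mathrm{OPT}_t.$$
The claim follows because $1-q=\frac1{\sqrt2}$ and $\frac\beta{\beta-1}+\beta=\frac1{\sqrt2\rho}$. □

Inverse-marginal sampling makes all candidates contribute equally to the expected weight. A few deletions therefore remove little of it.

**Lemma B.2.** $\mathbb E[f(Y_t)]\ge(1-2\epsilon)\,\mathbb E[W(\mathrm{top}(A))]$.

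*Proof.* Condition on the history before a draw in the level-$i$ call of the chain. Let $P$ be the current pool, let $g(u)$ be the current marginal of $u\in P$, and put $Z=\sum_{u\in P}1/g(u)$. Each $u\in P$ contributes exactly
$$\frac{1}{g(u)Z}\cdot q\cdot g(u)=\frac qZ$$
to the expected weight accepted at this draw. Lemma A.2(ii) and the stopping rule give $|P\setminus X_t|\le d_i\le\epsilon|P|$. So elements outside the fixed set $X_t$ account for at most an $\epsilon$ fraction of this expectation.

Summing over all draws and using Lemma A.1(ii), where $\beta/(\beta-1)<2$, we obtain
$$\mathbb E[W(A\setminus X_t)]\le\epsilon\,\mathbb E[W(A)]\le2\epsilon\,\mathbb E[W(\mathrm{top}(A))].$$
Finally, Lemma A.1(i) gives $f(Y_t)\ge W(Y_t)\ge W(\mathrm{top}(A))-W(A\setminus X_t)$. □

### B.2 Consistency and Query Complexity

We bound the distance between the output and the target by the length of a deterministic queue.

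**Lemma B.3.** *For each $t\ge1$, at least $(1-\epsilon)K$ of the $K$ shifts $\xi$ guarantee $S_t=Y_t$ for all outcomes of the draws and coins.*

*Proof.* Put $Y_0=\emptyset$ and $r(x)=40\cdot2^{h(x)}/\epsilon$. We claim that every update $s$ satisfies
$$|Y_s\triangle Y_{s-1}|\le r(s+\xi).\tag{2}$$
Write $h=h(s+\xi)$. If $h=L$, the left side is at most $2k\le2\cdot2^L$. If $h<L$, there is no reset and the list $A_{h+1}$ of $\mathcal W$ is unchanged. By Lemma A.2(i), the old and new lists $A_0$ each extend $A_{h+1}$ by at most $m=5(2^{h+1}-1)/\epsilon$ elements. Appending one element changes $\mathrm{top}(\cdot)$ in at most two elements, and the active set changes in one. The left side is therefore at most $4m+1\le r(s+\xi)$.

Define a deterministic sequence by $b_0=0$ and
$$b_x=\min\big\{2k,\ \max\{0,\ b_{x-1}+r(x)-C\}\big\}.$$
In step 4 of Algorithm 1, removing an inactive element does not increase the distance to the target, and each move reduces it by one. Elements are added only when $S\subsetneq Y_s$, so $|S|\le k$ and the distance never exceeds $2k$. Induction using (2) gives $|S_s\triangle Y_s|\le b_{s+\xi}$ for all $s\ge0$.

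Let $N$ be the number of $x\in\{t,\dots,t+K-1\}$ with $b_x>0$. It suffices to show $N\le\epsilon K$. The definition of $b_x$ implies
$$b_x\le b_{x-1}+r(x)-C\cdot\mathbf 1\{b_x>0\}.$$
Sum this over those $K$ values of $x$. For each $i\le L$, exactly $K/2^i$ of them are divisible by $2^i$. Hence
$$CN\le b_{t-1}+\sum_{x=t}^{t+K-1}r(x)\le2k+\frac{40K(L+1)}{\epsilon}\le\frac{41K(L+1)}\epsilon\le\epsilon KC.\qquad\square$$

It remains to count queries. The number of levels in a band tower does not enter the count.

**Lemma B.4.** *Every execution makes $\mathcal O(T\cdot\frac k\epsilon\log^2\frac k\epsilon)$ queries during the first $T$ updates.*

*Proof.* Each singleton value is queried once, on insertion. Each pool $P_i$ stores the marginals of its members with respect to $A_i$, and stored values are copied with the pool. A marginal takes at most two queries, and new marginals are needed in only two situations:

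- An insertion into a tower needs at most $\kappa+1$, because all lists of the tower are prefixes of $A_0$.
- An acceptance in a level-$i$ call needs at most $5\cdot2^i/\epsilon$, to refresh the pool of that call (Lemma A.2(i)).

*Band towers.* Suppose a band tower receives $J$ updates. Consider a level-$i$ call made at its $j$-th update, with $a$ acceptances. Pay for it by charging $5a/\epsilon$ to each of the integers $j,\dots,j+2^i-1$. These lie in $[1,2J]$ because $2^i\le j\le J$.

Level $i$ is not rebuilt again before update $j+2^i$. So every call that charges an integer $x$ belongs to the chain after the tower's update number $\min\{x,J\}$. A chain has $|A_0|\le\kappa$ acceptances, so $x$ is charged at most $5\kappa/\epsilon$. Including insertions, the tower needs $\mathcal O(J\kappa/\epsilon)$ marginals. Each update reaches at most $1+\log_2(k/\epsilon)$ band towers, which gives a total of $\mathcal O(T\frac\kappa\epsilon\log\frac k\epsilon)$.

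*Working tower.* Level $i\le L$ is rebuilt at most $T/2^i+1$ times. Each call has at most $\min\{T,5\cdot2^i/\epsilon\}$ candidates and at most $\kappa$ acceptances. All these calls together need at most $(L+1)\kappa(5T/\epsilon+T)$ marginals. There are at most $T/K+1$ resets, each with at most $\min\{T,K\}$ insertions, and at most $T$ other insertions. These need at most $3T(\kappa+1)$ marginals.

Substituting $\kappa=\mathcal O(k\log\frac k\epsilon)$ proves the lemma. □

**Proof of Theorem 3.1.** Step 4 of Algorithm 1 removes any inactive element and adds elements only when $S\subsetneq Y_t$. Hence $S_t\subseteq X_t$ and $|S_t|\le k$. It makes at most $C+1=\mathcal O(\log k/\epsilon^2)$ changes. The query bound is Lemma B.4.

Lemmas B.1 and B.2 hold for every fixed shift. By Lemma B.3, at least a $1-\epsilon$ fraction of the shifts guarantee $S_t=Y_t$, and $f(S_t)\ge0$ for the others. Since $\epsilon<1/4$, all factors below are positive, and
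$$\mathbb E[f(S_t)]\ge(1-\epsilon)(1-2\epsilon)(1-2\sqrt2\epsilon)\,\rho\,\mathrm{OPT}_t\ge\big(1-(3+2\sqrt2)\epsilon\big)\rho\,\mathrm{OPT}_t=(\rho-\epsilon)\,\mathrm{OPT}_t.\qquad\square$$
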